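# QUALITATIVELY ROBUST ESTIMATION OF A FULL MONOTONE FRONTIER: EXISTENCE AND MINIMAL GROSS-ERROR SENSITIVITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Quantile frontiers of a fixed order are qualitatively robust under mild conditions, but their target lies below the production frontier. We study the full frontier. Suppose that it is continuous and monotone, that the inputs have a positive density on a cube, and that the conditional inefficiency laws range freely over a given class. We give a necessary and sufficient condition on this class for a consistent and qualitatively robust estimator to exist. When the inefficiency has a density and a subadditive distribution function, which holds if the density is nonincreasing, we construct such an estimator without knowing the density or the share of outliers. On clean data with a square-integrable density and an integrable output, it equals the free disposal hull with probability tending to one. Suppose further that the frontier has continuous positive partial derivatives and that the density has a continuous positive jump there. Then the integrated gross-error sensitivity of the estimator is finite and is the smallest possible for a consistent estimator, whereas that of the quantile frontiers diverges as their order tends to one. Its pointwise bias is of the smallest possible order.

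*Key words and phrases:* Free disposal hull, gross-error sensitivity, maximum bias, monotone boundary, productivity analysis, Prohorov distance, qualitative robustness, subadditivity.

## 1. Introduction

Let $(X,Y)\in\mathbb R_+^p\times\mathbb R$ have law $F$. Here $X$ collects the inputs of a firm, and $Y$ is its output or the logarithm of its output. Inequalities between vectors hold in every coordinate, and $\mathbf 1=(1,\dots,1)$. Put $F_X(x)=P(X\le x)$ and $F(y|x)=P(Y\le y\mid X\le x)$. The production frontier is the nondecreasing function $\varphi(x)=\inf\{y: F(y|x)=1\}$. We wish to estimate it from a sample $(X_i,Y_i)$, $i\le n$, with empirical measure $\widehat F_n$.

The classical estimator is the free disposal hull (FDH) $\widehat\varphi_n(x)=\max\{Y_i:X_i\le x\}$ of Deprins, Simar and Tulkens (1984). Its minimax properties and its limit law are given in Korostelev, Simar and Tsybakov (1995) and Park, Simar and Weiner (2000). Because one outlier can ruin it, two families of partial frontiers were introduced. The order-$m$ estimator $\widehat\varphi_{m,n}(x)$ of Cazals, Florens and Simar (2002) is the expected maximum of $m$ draws from $\widehat F_n(\cdot|x)$. The order-$\alpha$ estimator $\widehat q_{\alpha,n}(x)$ of Aragon, Daouia and Thomas-Agnan (2005) is the empirical version of the $\alpha$-quantile $q_\alpha(x)$ of $F(\cdot|x)$.

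Daouia and Ruiz-Gazen (2006) examined both families for $p=1$. Their Theorem 2.0.1 gives three conditions under which $\widehat q_{\alpha,n}(x)$ is qualitatively robust for a fixed $\alpha<1$. Their Theorems 3.0.3 and 3.0.4 concern its gross-error sensitivity,
$$\gamma^*_\alpha(x)=\frac{\max(\alpha,1-\alpha)}{f(q_\alpha(x)|x)F_X(x)},\tag{1.1}$$
where $f(\cdot|x)$ is the density of $F(\cdot|x)$. They show that it stays bounded as $\alpha\nearrow1$ if $f(\cdot|x)$ is continuous and positive up to $\varphi(x)$.

Two questions remain. The first result concerns $q_\alpha(x)$ and not $\varphi(x)$. The hypothesis of the second fails in the standard situation of a strictly increasing smooth frontier at which the joint density jumps, since $1-F(y|x)$ is then of order $(\varphi(x)-y)^{p+1}$ (Daouia, Florens and Simar (2010)). Later work obtained the breakdown values of both families (Daouia and Gijbels (2011)) and a more resistant order-$m$ frontier (Daouia, Florens and Simar (2021)). To our knowledge, it has not produced a consistent estimator of $\varphi$ that is qualitatively robust, or that has bounded sensitivity in this standard situation.

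We answer both questions. Section 2 replaces the sufficient conditions of Theorem 2.0.1 by necessary and sufficient ones, and shows that no deterministic order tending to one is robust. It then determines exactly which classes of inefficiency laws allow a consistent and qualitatively robust estimator of $\varphi(x)$.

Section 3 contains the main result. It assumes that the inefficiency has a density and a subadditive distribution function (df), which is weaker than the nonincreasing density assumed by Banker (1993). We construct an estimator of the full frontier that is qualitatively robust and, under two integrability conditions, asymptotically equal to the FDH on clean data. In the standard situation, its integrated gross-error sensitivity with weight $w$ is exactly
$$\max_u\ w(u)/f(u,\varphi(u)),$$
where $f$ is the joint density. No consistent estimator does better. Integration is unavoidable, since every consistent estimator then has infinite pointwise sensitivity. Section 4 gives examples.

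Several ideas are borrowed. The link between weak continuity and qualitative robustness is due to Hampel (1971); see also Cuevas (1988) and Mizera (2010). Theorem 2.1 adapts known facts about univariate quantiles and L-statistics (Mizera (2010), Cont, Deguest and Scandolo (2010)). Minimizing a distance to the model is a standard route to robustness (Donoho and Liu (1988)), applied to shape-constrained densities on the line by Baraud, Halconruy and Maillard (2022). Our criterion is also related to the excess mass (Polonik (1995)). Hall and Simar (2002) use a sharp edge of the density to locate a frontier under small measurement errors. Lower bounds on the slope of the bias curve were studied by He and Simpson (1993). Recovering full efficiency by an adaptive rule is in the spirit of Gervini and Yohai (2002).

## 2. Continuity and Qualitative Robustness

Write $\pi$ for the Prohorov distance and $\rightsquigarrow$ for weak convergence. A sequence of estimators $\{T_n\}$ is *qualitatively robust* at $F$ if, for every $\eta>0$, there is $\delta>0$ such that
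$$\pi(F,G)<\delta\ \Longrightarrow\ \pi(\mathcal L_F(T_n),\mathcal L_G(T_n))<\eta\quad\text{for all }n.$$
Here $G$ is any law on $\mathbb R^p_+\times\mathbb R$. The sequence is *continuous at $F$ with limit $\theta$* if $T_{n_j}(P_j)\to\theta$ whenever $P_j\rightsquigarrow F$ are empirical measures of samples of sizes $n_j\to\infty$. Since $\widehat F_n\rightsquigarrow F$ almost surely, this implies strong consistency. We use two facts.

- *Hampel's theorem* (1971, Theorem 1a). If $\{T_n\}$ is continuous at $F$, and each $T_n$ is continuous as a function of the sample outside an $F^n$-null set, then $\{T_n\}$ is qualitatively robust at $F$.
- *Its converse.* Let $\{T_n\}$ be qualitatively robust at $F$ and let $G_j\rightsquigarrow F$. If $T_n$ converges in probability to $\theta$ under $F$ and to $\theta_j$ under $G_j$, then $\theta_j\to\theta$. This follows by letting $n\to\infty$ in the definition.

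When no $X_i$ satisfies $X_i\le x$, partial frontier estimators are given a conventional value $\dagger$, at distance at least one from every real number.

**Theorem 2.1.** *Let $x>0$, and let $F$ be any law with $F_X(x)>0$ and $\varphi(x)<\infty$.*

1. *Let $\alpha(n)\in\,]0,1]$ converge to $\alpha\in\,]0,1]$. Then $\{\widehat q_{\alpha(n),n}(x)\}$ is qualitatively robust at $F$ if and only if $\alpha<1$, $F_X$ is continuous at $x$, and $t\mapsto q_t(x)$ is continuous at $\alpha$.*
2. *There is no sequence $m(n)\ge1$ for which $\{\widehat\varphi_{m(n),n}(x)\}$ is qualitatively robust at $F$.*

**Proof.** Assume the three conditions. The boundary of $\{u\le x\}$ is then $F_X$-null, so $P_j\rightsquigarrow F$ implies $P_j(\cdot|x)\rightsquigarrow F(\cdot|x)$. The quantiles converge at each continuity point of $t\mapsto q_t(x)$. Bracketing $\alpha(n_j)$ between such points shows that the sequence is continuous at $F$. Near a sample with no input on that boundary, the estimator is either $\dagger$ or an order statistic of fixed rank. Hampel's theorem applies.

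Conversely, suppose that $F_X$ is discontinuous at $x$. Shifting all inputs by $\delta\mathbf 1$ raises the probability of $\dagger$ for $n=1$ by at least $F_X(x)-P(X<x)>0$, however small $\delta$ is.

For the other cases, let $G_y$ be the mixture of $F$, with weight $1-\varepsilon$, and the point mass at $(x,y)$. Then $\pi(F,G_y)\le\varepsilon$.

If $\alpha=1$ and $y>\varphi(x)+1$, the estimator is eventually equal to $y$ under $G_y$, and eventually at most $\varphi(x)$ under $F$.

If $\alpha<1$ and $a=q_\alpha(x)<b=\lim_{t\searrow\alpha}q_t(x)$, then $F(\cdot|x)=\alpha$ on $[a,b[$. The estimator is eventually at most $a$ under $G_a$, and eventually at least $b$ under $G_b$. As $\varepsilon$ is arbitrary, robustness fails in both cases.

For part 2, fix $n$ with $(1-\varepsilon)^n<1/2$. Under $G_y$, the sample contains $(x,y)$ with probability above $1/2$. On that event the estimator, which is at least the mean of $\widehat F_n(\cdot|x)$, tends to infinity with $y$. Its law under $F$ does not depend on $y$. ∎

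Thus the monotonicity condition H2 of Daouia and Ruiz-Gazen (2006) can be dropped, while their H1 and H3 cannot. Part 2 shows that their Theorem 2.0.2, on order-$m$ frontiers, cannot hold unless the perturbed laws $G$ are also restricted, for instance to uniformly bounded outputs.

We turn to the full frontier. Let $I=\,]0,1[^p$, and let $\mathcal K$ be a nonempty class of laws on $[0,\infty[$, each having $0$ in its support. The model $\mathcal M(\mathcal K)$ consists of the laws $F$ such that

- **M1.** $X$ has a density that is positive on $I$ and zero elsewhere;
- **M2.** $Y=\varphi(X)-U$, with $\varphi$ continuous and nondecreasing on $\mathbb R^p_+$;
- **M3.** for almost every $u\in I$, the law $\kappa_u$ of the inefficiency $U$ given $X=u$ belongs to $\mathcal K$.

On $I$, this $\varphi$ is the frontier of Section 1. The law $\kappa_u$ may depend on $u$ in any measurable way.

For $0<t<\infty$, let $\mathcal C_t$ be the weakly closed convex hull of the laws of $U-t$, where the law of $U$ ranges over $\mathcal K$. Let $\mathcal C_\infty$ be the intersection, over $T>0$, of the closed convex hulls of $\bigcup_{t>T}\mathcal C_t$. Finally, define an average of quantile frontiers whose orders are chosen by the data:
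$$\bar q_n(x)=\frac1{s_n}\int_{1-2s_n}^{1-s_n}\widehat q_{\alpha,n}(x)\,d\alpha,\qquad s_n=\frac{\sqrt{\delta_n}}3,\qquad \delta_n=\frac1n+\inf_{F'\in\mathcal M(\mathcal K)}\pi(\widehat F_n,F').$$

**Theorem 2.2.** *For any $x\in I$, the following statements are equivalent.*

(a) *Some sequence of estimators is consistent for $\varphi(x)$ and qualitatively robust at every $F\in\mathcal M(\mathcal K)$.*

(b) *$\mathcal K\cap\mathcal C_t=\emptyset$ for every $t\in\,]0,\infty]$.*

(c) *$\{\bar q_n(x)\}$ is strongly consistent for $\varphi(x)$ and qualitatively robust at every $F\in\mathcal M(\mathcal K)$.*

Convex hulls appear because the Prohorov distance cannot tell a mixture of inefficiency laws from a rapid alternation of them along the input space. The proof uses a form of Helly's selection principle.

**Lemma 2.3.** *Every sequence of nondecreasing functions $g_j:\mathbb R^p_+\to\mathbb R$ has a subsequence with a Borel limit $\psi:\mathbb R^p_+\to[-\infty,\infty]$ in the following sense: for almost every $u$, $g_j(u_j)\to\psi(u)$ whenever $u_j\to u$.*

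**Proof.** Extract so that $g_j(z)$ converges in $[-\infty,\infty]$ at every rational $z$. Let $\psi(u)$ be the supremum of these limits over $z<u$. Then $\psi$ is nondecreasing and lower semicontinuous. If $u_j\to u$, all limit points of $g_j(u_j)$ lie in $[\psi(u),\psi(u+\rho\mathbf 1)]$ for every $\rho>0$. On each line of direction $\mathbf 1$, $\psi$ has countably many jumps. Fubini's theorem concludes. ∎

**Proof of Theorem 2.2.** Clearly (c) implies (a).

*(a) implies (b).* Suppose that $\nu\in\mathcal K\cap\mathcal C_t$. Let $F$ have uniform inputs, any frontier $\varphi$ as in M2, and an inefficiency of law $\nu$ independent of $X$.

Cut the range $]0,1[$ of the first input into $j$ equal intervals. For each interval in turn, choose a finite mixture within distance $1/j$ of $\nu$. Its components are laws of $U_l-t_l$, with weights $w_l$, where $U_l$ has a law in $\mathcal K$. If $t<\infty$, take all $t_l=t$. If $t=\infty$, take the $t_l$ larger than $j$ and than all shifts used before, and list them in increasing order.

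Subdivide the interval in the proportions $w_l$. On the $l$th piece, use the inefficiency law of $U_l$ and the frontier $\varphi+t_l$. The added step function is nondecreasing. Make it continuous, keeping it monotone, by changing it on a set of length below $1/j$.

With uniform inputs, this defines $F_j\in\mathcal M(\mathcal K)$. The law of $(X,\varphi(X)-Y)$ under $F_j$ converges to the product of the uniform law and $\nu$. Hence $F_j\rightsquigarrow F$. But the frontier of $F_j$ at $x$ is at least $\varphi(x)+\min(t,j)$. By the converse of Hampel's theorem, (a) fails.

*(b) implies (c).* We first show that, if $F_j\rightsquigarrow F$ within $\mathcal M(\mathcal K)$, then the frontiers satisfy
$$\limsup_j\varphi_j(z)\le\varphi(z),\qquad z\in I.\tag{2.1}$$
Otherwise, Lemma 2.3 yields a subsequence with a limit $\psi$ that exceeds $\varphi$ almost everywhere on a nonempty open subset of $I$. This uses the monotonicity of $\varphi_j$ and the continuity of $\varphi$.

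Choose $u$ in that subset such that the conclusion of Lemma 2.3 holds at $u$ and $\kappa_u\in\mathcal K$. Require also that the $F$-law of $\varphi(u)-Y$, given that $X$ lies in the ball $B(u,\rho)$, tends to $\kappa_u$ as $\rho\searrow0$. Almost every $u$ qualifies, by Lebesgue's differentiation theorem applied to a countable convergence-determining family.

Put $t=\psi(u)-\varphi(u)\in\,]0,\infty]$. For bounded Lipschitz $\chi$,
$$\int\chi\,d\kappa_u=\lim_{\rho\searrow0}\lim_{j\to\infty}E_{F_j}\big[\chi\big(U-\{\varphi_j(X)-\varphi(u)\}\big)\,\big|\,X\in B(u,\rho)\big].$$
In this double limit, the term in braces tends to $t$ uniformly over the ball. If $t<\infty$, the right side is therefore at most $\sup_{\kappa\in\mathcal K}\int\chi(v-t)\,d\kappa(v)$. If $t=\infty$, it is at most $\sup_{t'>T}\sup_{\kappa\in\mathcal K}\int\chi(v-t')\,d\kappa(v)$ for every $T$. By the Hahn–Banach theorem, $\kappa_u\in\mathcal C_t$. This contradicts (b) and proves (2.1).

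Now let $P_j\rightsquigarrow F\in\mathcal M(\mathcal K)$ be empirical measures of sizes tending to infinity. The corresponding $\delta_j$ and $s_j$ tend to zero. Choose $F_j\in\mathcal M(\mathcal K)$ with $\pi(P_j,F_j)<\delta_j$, so that $F_j\rightsquigarrow F$. By the definition of $\pi$,
$$P_j\big(X\le x,\ Y>\varphi_j(x+\delta_j\mathbf 1)+\delta_j\big)\le\delta_j.$$
Since $\delta_j/s_j\to0$ and $P_j(X\le x)\to F_X(x)>0$, the estimator is eventually at most $\varphi_j(x+\delta_j\mathbf 1)+\delta_j$. By (2.1) and the continuity of $\varphi$, its upper limit is at most $\varphi(x)$.

For $y<\varphi(x)$, the open set $\{X<x,\,Y>y\}$ has positive $F$-mass. Its $P_j$-mass thus stays away from zero, and the estimator eventually exceeds $y$. This proves continuity at $F$ with limit $\varphi(x)$.

Finally, $s_n$ is a continuous function of the sample. So $\bar q_n(x)$ is continuous at every sample with no input on the boundary of $\{u\le x\}$, and Hampel's theorem applies. ∎

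## 3. Quantitative Robustness: Minimal Gross-Error Sensitivity

Let $\mathcal S$ be the model $\mathcal M(\mathcal K)$ in which $\mathcal K$ consists of the laws on $[0,\infty[$ that have a density and whose df $W$ satisfies
$$W(a+b)\le W(a)+W(b),\qquad a,b\ge0.\tag{3.1}$$
In words, no interval of inefficiencies is more likely than the interval of the same length that starts at zero. Condition (3.1) forces $W(a)>0$ for $a>0$. It holds for all nonincreasing densities, so it covers half-normal, exponential and uniform inefficiencies with arbitrary input-dependent scales. Each $F\in\mathcal S$ has a joint density $f$.

### The estimator

Let $\mathcal G$ be the set of nondecreasing Borel functions from $\mathbb R^p_+$ to $\mathbb R$. For $h\le g$ in $\mathcal G$ and an integer $k\ge1$, put
$$\Lambda_k(g,h)(u,y)=1\big(h(u)-k\{g(u)-h(u)\}<y\le h(u)\big)-k\,1\big(h(u)<y\le g(u)\big).$$
This compares a strip just below $g$ with the window, $k$ times as wide, lying under the strip. Writing $P\xi=\int\xi\,dP$, define
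$$V_r(g;P)=\max_{k\le r}\ \sup_{h\in\mathcal G,\,h\le g}P\Lambda_k(g,h),\qquad D_r(g;P)=P(Y>g(X))+V_r(g;P).$$
The first term of $D_r$ is the mass above the candidate frontier $g$. The second measures the failure of (3.1) below it. We have $V_r\ge0$ and $D_r\le1$, and $D_r$ is nondecreasing in $r$.

For $P=\widehat F_n$, the criterion depends only on the values $g(X_i)$ and is a multiple of $1/n$. Its minimum over $\mathcal G$ is therefore attained. Let $\widehat r$ be the largest $r\in\{1,\dots,n\}$ such that $\min_gD_r(g;\widehat F_n)\le1/r$. The estimator is
$$\widetilde\varphi_n=\begin{cases}\text{the FDH }\widehat\varphi_n,&\text{if }D_1(\widehat\varphi_n;\widehat F_n)\le1/\log(n+1),\\ \text{a minimizer of }D_{\widehat r}(\cdot\,;\widehat F_n),&\text{otherwise.}\end{cases}\tag{3.2}$$
In both cases, the fitted values $g_i$ at the $X_i$ are extended by $\widetilde\varphi_n(x)=\max\{g_i:X_i\le x\}$, or by $\min_ig_i$ if no $X_i\le x$.

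Ties among minimizers are resolved as follows. For fixed $n$, the admissible vectors $(g_i)$ are described by a first-order formula in linear inequalities involving the lexicographically sorted sample. They therefore admit a semialgebraic selection (van den Dries (1998, Chapter 6)), and we fix one. A semialgebraic function is continuous on each cell of a finite partition whose non-open cells are Lebesgue-null (ibid., Chapter 3). Hence $\widetilde\varphi_n(x)$ is jointly Borel in $x$ and the sample. For each $x$, it is continuous outside a Lebesgue-null set of samples.

To state the results, put
$$L(g)=F\big(U<|g(X)-\varphi(X)|\big).$$
This is the share of clean firms whose inefficiency is smaller than the error made by $g$.

**Theorem 3.1.** *Let $F\in\mathcal S$.*

1. *For every $x\in I$, $\{\widetilde\varphi_n(x)\}$ is continuous at $F$ with limit $\varphi(x)$, strongly consistent, and qualitatively robust at $F$.*
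2. *If the sample is drawn from $(1-\varepsilon)F+\varepsilon H$, where $0\le\varepsilon<1$ and $H$ is any law, then almost surely $\limsup_nL(\widetilde\varphi_n)\le2\varepsilon/(1-\varepsilon)$.*
3. *If $\int f^2<\infty$ and $E|Y|<\infty$, then $P_F(\widetilde\varphi_n=\widehat\varphi_n)\to1$.*

Under the conditions of part 3, every limit law of the FDH carries over to $\widetilde\varphi_n$.

The exact sensitivity is obtained under two further conditions.

- **R1.** $\varphi$ is continuously differentiable on $I$, with positive partial derivatives.
- **R2.** Near each frontier point $(u,\varphi(u))$, $u\in I$, the restriction of $f$ to the region on or below the frontier is continuous, and $c(u):=f(u,\varphi(u))>0$.

Let $w\ge0$ be a continuous, nonzero weight with compact support in $I$. For a jointly measurable curve estimator $T=\{T_n\}$, and with $G=(1-\varepsilon)F+\varepsilon H$, define the integrated and pointwise maximal biases
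$$b_w(\varepsilon;T)=\sup_H\limsup_nE_G\!\int\min(|T_n(u)-\varphi(u)|,1)\,w(u)\,du,$$
$$b_x(\varepsilon;T)=\sup_H\limsup_nE_G\min(|T_n(x)-\varphi(x)|,1).$$
The integrated gross-error sensitivity is $\gamma^*_w(T)=\limsup_{\varepsilon\searrow0}b_w(\varepsilon;T)/\varepsilon$. This definition needs no differentiability and allows every contamination $H$, not only point masses. We call $T$ *consistent on $\mathcal S$* if, under each law in $\mathcal S$, $T_n(u)$ converges in probability to the frontier of that law at each $u\in I$.

**Theorem 3.2.** *Let $F\in\mathcal S$ satisfy R1 and R2, and let $x\in I$.*

1. *The estimator (3.2) satisfies*
$$\gamma^*_w(\widetilde\varphi)=\max_{u\in I}\frac{w(u)}{c(u)}<\infty,$$
*and every $T$ that is consistent on $\mathcal S$ satisfies $\gamma^*_w(T)\ge\gamma_w^*(\widetilde\varphi)$.*
2. *There are $C_1,C_2>0$, depending on $F$ and $x$, such that, for all small $\varepsilon$ and every $T$ consistent on $\mathcal S$,*
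$$b_x(\varepsilon;T)\ge C_1\varepsilon^{1/(p+1)},\qquad b_x(\varepsilon;\widetilde\varphi)\le C_2\varepsilon^{1/(p+1)}.$$
3. *For the order-$\alpha$ frontiers, $\gamma^*_\alpha(x)\to\infty$ as $\alpha\nearrow1$. The integral against $w$ of their influence function at a single outlier $(0,y_0)$, with $y_0>\varphi(\mathbf 1)$, also tends to infinity.*

The estimator does not depend on $w$, $c$ or $\varepsilon$. It attains the bound in part 1 for all such $F$ and $w$ simultaneously.

### Four lemmas

Fix $F\in\mathcal S$. We separate the downward and upward errors of $g\in\mathcal G$ by setting
$$A(g)=F\big(U<(\varphi-g)_+(X)\big)=F(Y>g(X)),\qquad B_k(g)=\frac1kF\big(U<k(g-\varphi)_+(X)\big).$$
Then $L=A+B_1$, and $B_k\le B_1$ by (3.1).

For a discrete law $Q$, let $\Delta_r(Q)$ be the supremum of $|Q\xi-F\xi|$ over two families of functions $\xi$:

- the indicators $1(y>g(u))$, with $g\in\mathcal G$;
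- the functions $\Lambda_k(g,h)$, with $k\le r$ and $h\le\varphi\le g$ in $\mathcal G$.

**Lemma 3.3.** *If $Q_j\rightsquigarrow F$, then $\Delta_r(Q_j)\to0$ for every $r$.*

**Proof.** It suffices to show that any sequence $\xi_j$ from these families has a subsequence along which $Q_j\xi_j-F\xi_j\to0$.

Consider $\xi_j=\Lambda_k(g_j,h_j)$, where we may take $k$ fixed. Extract limits $g$ and $h$ by Lemma 2.3. Since $h\le\varphi\le g$ almost everywhere, $(k+1)h-kg$ is well defined in $[-\infty,\infty[$. It is the limit of $(k+1)h_j-kg_j$ in the sense of that lemma.

The graphs of these three limits are Lebesgue-null, hence $F$-null. So there is a function $\xi$ such that, for $F$-almost every $z$, $\xi_j(z_j)\to\xi(z)$ whenever $z_j\to z$. Also $|\xi_j|\le k$. The extended continuous mapping theorem (van der Vaart (1998, Theorem 18.11)) gives $Q_j\xi_j\to F\xi$, and bounded convergence gives $F\xi_j\to F\xi$. The indicators are treated in the same way. ∎

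The next lemma is the core of the argument. Outliers above the frontier pay for upward errors, and outliers below it pay for downward errors. No outlier is counted twice, which is why the constant is sharp.

**Lemma 3.4.** *Let $P=(1-\varepsilon)Q+\varepsilon H$, with $Q$ and $H$ discrete and $0\le\varepsilon<1$. Put $\varepsilon_+=\varepsilon H(Y>\varphi(X))$, $\varepsilon_-=\varepsilon-\varepsilon_+$ and $\Delta_r=\Delta_r(Q)$. Then*
$$D_r(\varphi;P)\le\varepsilon+2\Delta_r.\tag{3.3}$$
*For every $g\in\mathcal G$ and $k\ge1$,*
$$(1-\varepsilon)A(g)\le D_1(g;P)+\Delta_1,\qquad(1-\varepsilon)B_k(g)\le\varepsilon_++\frac{D_k(g;P)}k+\Delta_k.\tag{3.4}$$
*If $g$ minimizes $D_r(\cdot\,;P)$ over $\mathcal G$, then*
$$(1-\varepsilon)A(g)\le\varepsilon_-+4\Delta_r.\tag{3.5}$$

**Proof.** We first note that, for $h\le\varphi\le g$,
$$F\Lambda_k(g,h)\le F\Lambda_k(g,\varphi),\qquad\Lambda_k(g,h)-\Lambda_k(g,\varphi)\le1(y\le\varphi(u)).\tag{3.6}$$
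For the first inequality, condition on $X=u$. Let $W$ be the df of $\kappa_u$, and put $a=\varphi(u)-h(u)$ and $b=g(u)-\varphi(u)$. The two conditional expectations are $W((k+1)a+kb)-(k+1)W(a)$ and $W(kb)$, and (3.1) compares them. For the second inequality, the strip of $\Lambda_k(g,h)$ contains that of $\Lambda_k(g,\varphi)$. The difference is thus at most the indicator of the window of $\Lambda_k(g,h)$, which lies below $\varphi$.

Take $g=\varphi$ in (3.6). Since $\Lambda_k(\varphi,\varphi)=0$, we get $V_r(\varphi;P)\le\Delta_r+\varepsilon_-$. Also $P(Y>\varphi(X))\le\Delta_r+\varepsilon_+$. This proves (3.3).

Now let $g\in\mathcal G$ be arbitrary and put $\bar g=g\vee\varphi$. The first inequality in (3.4) follows from $P(Y>g(X))\ge(1-\varepsilon)(A(g)-\Delta_1)$. For the second, observe that
$$\Lambda_k(g,g\wedge\varphi)=\Lambda_k(\bar g,\varphi),\tag{3.7}$$
since both sides vanish where $g(u)\le\varphi(u)$. This function has $F$-integral $kB_k(g)$ and is at least $-k\,1(y>\varphi(u))$. Hence
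$$D_k(g;P)\ge(1-\varepsilon)(kB_k(g)-\Delta_k)-k\varepsilon_+,$$
which gives the second inequality.

For (3.5), let $h\le\bar g$ in $\mathcal G$ and $k\le r$. Then
$$\Lambda_k(\bar g,h)=\Lambda_k\big(g,(h\vee\varphi)\wedge g\big)+\big[\Lambda_k(\bar g,h\wedge\varphi)-\Lambda_k(\bar g,\varphi)\big].$$
Indeed, where $h(u)<\varphi(u)$ this reduces to (3.7). Where $h(u)\ge\varphi(u)$, the bracket vanishes. The two remaining terms then coincide if $g(u)\ge\varphi(u)$, and are both zero otherwise.

The first term on the right has $P$-integral at most $V_r(g;P)$. By (3.6), the bracket has $P$-integral at most $2\Delta_r+\varepsilon_-$. Therefore
$$V_r(\bar g;P)\le V_r(g;P)+\varepsilon_-+2\Delta_r.$$
On the other hand, $F(Y>\bar g(X))=0$ and $\bar g\ge g$, so
$$P(Y>g(X))-P(Y>\bar g(X))\ge(1-\varepsilon)(A(g)-2\Delta_r).$$
Combining these two bounds with $D_r(g;P)\le D_r(\bar g;P)$ gives (3.5). ∎

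**Lemma 3.5.** *Let $P_j=(1-\varepsilon_j)Q_j+\varepsilon_jH_j$ be empirical measures of sizes $n_j\to\infty$. Suppose that $\varepsilon_j\to\varepsilon<1$ and $Q_j\rightsquigarrow F$; the $H_j$ are arbitrary. Let $g_j$ be the estimator (3.2) computed from $P_j$. For every integer $k\ge1$ with $k\varepsilon<1$,*
$$\limsup_j\,\{A(g_j)+B_k(g_j)\}\le\Big(1+\frac1k\Big)\frac{\varepsilon}{1-\varepsilon}.$$

**Proof.** By Lemma 3.3, $\Delta_r(Q_j)\to0$ for each $r$. By (3.3), $D_k(\varphi;P_j)<1/k$ for large $j$, so that $\widehat r\ge k$. Every subsequence thus has a further subsequence of one of two types.

*Type 1: the first line of (3.2) always applies, or the second always applies and $\widehat r\to\infty$.* Then $D_1(g_j;P_j)\to0$. By (3.4) with index $1$, $A(g_j)\to0$ and $\limsup B_1(g_j)\le\varepsilon/(1-\varepsilon)$. Since $B_k\le B_1$, the bound follows.

*Type 2: $g_j$ minimizes $D_r(\cdot\,;P_j)$ for a fixed $r\ge k$.* Then $D_k(g_j;P_j)\le D_r(\varphi;P_j)\le\varepsilon_j+o(1)$. Adding (3.5) to the second inequality in (3.4) gives
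$$(1-\varepsilon_j)\{A(g_j)+B_k(g_j)\}\le\varepsilon_j+\varepsilon_j/k+o(1).\qquad∎$$

**Lemma 3.6.** *For every compact $C\subset I$ and $\eta>0$, there is $\delta>0$ such that $g\in\mathcal G$ and $L(g)<\delta$ imply $\sup_C|g-\varphi|\le\eta$.*

**Proof.** Choose $s>0$ so that, for all $u\in C$, the cube $u+[-s,s]^p$ lies in $I$ and $\varphi$ varies by less than $\eta/2$ on it. Suppose that $|g(u)-\varphi(u)|>\eta$ for some $u\in C$. By monotonicity, $|g-\varphi|>\eta/2$ on one of the two cubes $u\pm[0,s]^p$. Hence $L(g)$ is at least one of the two numbers $F(X\in u\pm[0,s]^p,\ U<\eta/2)$. Both are positive continuous functions of $u\in C$, so they are bounded away from zero. ∎

### Proof of Theorem 3.1

*Part 1.* Lemma 3.5, with $\varepsilon_j=0$ and $k=1$, and Lemma 3.6 give continuity at $F$ with limit $\varphi(x)$. Since $F$ has a density, $\widetilde\varphi_n(x)$ is continuous at $F^n$-almost every sample. Hampel's theorem applies.

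*Part 2.* Split the sample according to the mixture component that produced each point. Almost surely, the share of points from $H$ tends to $\varepsilon$, and the empirical measure of the others converges weakly to $F$. Apply Lemma 3.5 with $k=1$.

*Part 3.* Let $\Delta'$ be the supremum of $|\widehat F_n\xi-F\xi|$ over the functions $1(y>g(u))$ and $\Lambda_1(g,h)$, with $h\le g\le\varphi$ in $\mathcal G$.

Take $g=\widehat\varphi_n\wedge\varphi$. Almost surely it agrees with the FDH at the $X_i$. It therefore covers the sample, and $F(Y>g(X))\le\Delta'$. For $h\le g$, put $a=\varphi(u)-g(u)$ and $b=g(u)-h(u)$. The conditional expectation of $\Lambda_1(g,h)$ given $X=u$ is
$$W(a+2b)-2W(a+b)+W(a)\le W(a),$$
by (3.1) and the monotonicity of $W$. Thus $F\Lambda_1(g,h)\le F(Y>g(X))\le\Delta'$, and so $D_1(\widehat\varphi_n;\widehat F_n)\le2\Delta'$.

It remains to bound $\Delta'$. For integers $M\ge\max(1,\sup_I|\varphi|)$ and $N\ge1$, cut $I\times\,]-M,M]$ into $2MN^{p+1}$ cubes of side $1/N$. On $\{y>-M\}$, none of the functions $\xi$ changes if $g$ and $h$ are replaced by $g\vee(-M)$ and $h\vee(-M)$.

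The oscillations of a monotone function with values in $[-M,M]$, over the $N^p$ input cells, add up to at most $2MpN^{p-1}$. To see this, telescope along the diagonal chains of cells, of which there are at most $pN^{p-1}$. Applying this to $g$ and $h$ also bounds the oscillations of $2h-g$. Hence each $\xi$ is constant on all but $O(MN^p)$ cubes. The exceptional cubes have volume $O(M/N)$ and, by the Cauchy–Schwarz inequality, $F$-mass $O(\sqrt{M/N})$. Since $|\xi|\le1$,
$$\Delta'\le\sum_{\text{cubes }J}|\widehat F_n(J)-F(J)|+O(\sqrt{M/N})+(\widehat F_n+F)(Y\le-M).$$
The right side has expectation $O\big(\sqrt{MN^{p+1}/n}+\sqrt{M/N}+1/M\big)$. With $M\asymp\log^2n$ and $N\asymp\log^6n$, this is $O(\log^{-2}n)$. By Markov's inequality, the first line of (3.2) applies with probability tending to one. ∎

### Proof of Theorem 3.2

*Upper bounds.* Let $C\subset I$ be a closed cube that contains $x$ and the support of $w$ in its interior. Fix an integer $k\ge1$ and $\theta\in\,]0,1[$. By R2, there is $\eta\in\,]0,1[$ such that
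$$f(u,\varphi(u)-v)\ge(1-\theta)c(u),\qquad u\in C,\ 0\le v\le k\eta.$$
Hence any $g\in\mathcal G$ with $\sup_C|g-\varphi|\le\eta$ satisfies $A(g)+B_k(g)\ge(1-\theta)\int_Cc\,|g-\varphi|$.

Let $\varepsilon<1/k$ be below a small threshold, which does not depend on $H$. By Theorem 3.1(2) and Lemma 3.6, almost surely $\sup_C|\widetilde\varphi_n-\varphi|\le\eta$ for large $n$. Lemma 3.5 then gives, almost surely,
$$\limsup_n\int_Cc(u)\,|\widetilde\varphi_n(u)-\varphi(u)|\,du\le\frac{(1+1/k)\,\varepsilon}{(1-\theta)(1-\varepsilon)}.\tag{3.8}$$
The losses that define $b_w$ and $b_x$ are bounded, so the reverse Fatou lemma applies. It yields $\gamma^*_w(\widetilde\varphi)\le(1+1/k)(1-\theta)^{-1}\max(w/c)$. Let $k\to\infty$ and $\theta\to0$.

Next, $\varphi$ is Lipschitz on $C$ and $\widetilde\varphi_n$ is monotone. An error of size $t\le1$ at $x$ therefore forces an error of at least $t/2$ on a cube inside $C$ whose side is proportional to $t$. By (3.8), the upper limit of $t^{p+1}$ is $O(\varepsilon)$, uniformly in $H$. This bounds $b_x(\varepsilon;\widetilde\varphi)$.

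*Lower bounds.* Let $\beta$ be a smooth function with $0\le\beta\le\beta(0)=1$, supported in the unit ball. For $z\in I$, put $e(u)=t\beta((u-z)/\ell)$. By R1, there is $\lambda>0$ such that $\varphi+e$ is nondecreasing whenever $\ell$ is small and $0<t\le\lambda\ell$.

Let $\mu=\int ce$, and let $H$ have density $c(u)/\mu$ on the layer $\{\varphi(u)<y\le\varphi(u)+e(u)\}$. Put
$$G=\frac{F+\mu H}{1+\mu}=(1-\varepsilon)F+\varepsilon H,\qquad\varepsilon=\frac\mu{1+\mu}.$$

We claim that $G\in\mathcal S$, with frontier $\varphi+e$. Only (3.1) needs checking. Fix $u$, let $W$ be the df of $\kappa_u$, and let $c_0=W'(0+)$, which is $c(u)$ divided by the density of $X$ at $u$. By (3.1), $W(v)\le lW(v/l)\to c_0v$ as the integer $l\to\infty$. Using (3.1) again, $W$ is $c_0$-Lipschitz. The conditional df of the inefficiency under $G$ is proportional to
$$\widetilde W(v)=c_0\min(v,e(u))+W\big((v-e(u))_+\big)=\max_{0\le s\le\min(v,e(u))}\{c_0s+W(v-s)\}.$$
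Given $v_1,v_2\ge0$, write $\min(v_1+v_2,e(u))=s_1+s_2$ with $0\le s_i\le\min(v_i,e(u))$. Then
$$\widetilde W(v_1+v_2)\le\sum_{i=1}^2\{c_0s_i+W(v_i-s_i)\}\le\widetilde W(v_1)+\widetilde W(v_2),$$
which proves the claim.

An estimator $T$ that is consistent on $\mathcal S$ thus converges to $\varphi+e$ under $G$. For $t\le1$, it follows that
$$b_w(\varepsilon;T)\ge\int we,\qquad b_z(\varepsilon;T)\ge t.$$
For part 1, take $z$ to maximize $w/c$, and let $t\to0$ and then $\ell\to0$. This gives $\gamma^*_w(T)\ge w(z)/c(z)$. The bound applies to $\widetilde\varphi$ by Theorem 3.1(1), so equality holds for it. For part 2, take $z=x$ and $\ell=t/\lambda$. Then $\varepsilon$ is a continuous function of $t$, of exact order $t^{p+1}$.

*Part 3.* By R1, the set $\{u\le x:\varphi(u)\ge y\}$ shrinks to $\{x\}$ as $y\nearrow\varphi(x)$. By R1 and R2, the function
$$f(y|x)F_X(x)=\int_{\{u\le x,\ \varphi(u)\ge y\}}f(u,y)\,du$$
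is continuous and positive for $y$ just below $\varphi(x)$, and it tends to zero. So (1.1) diverges. For $\alpha\ge1/2$, the influence function at $(0,y_0)$ equals (1.1) (Daouia and Ruiz-Gazen (2006, equation (3.1))). Fatou's lemma gives the last assertion. ∎

## 4. Illustration

The first two examples are those in which Daouia and Ruiz-Gazen (2006) found $f(\varphi(x)|x)=0$ and turned to numerical comparison.

### 4.1. Example 1

Let $(X,Y)$ be uniform on the triangle $\{0\le y\le u\le1\}$. Given $X=u$, the inefficiency is uniform on $[0,u]$. Hence $F\in\mathcal S$, and R1 and R2 hold with $c\equiv2$. For $\alpha\ge1/2$, the quantile frontier has sensitivity $\alpha/(2x\sqrt{1-\alpha})$, which is unbounded in $\alpha$. The estimator (3.2) targets the full frontier, equals the FDH with probability tending to one, and has
$$\gamma^*_w(\widetilde\varphi)=\tfrac12\max_u w(u).$$

### 4.2. Example 2

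Let $Y=X^{1/2}e^{-E}$, with $X$ uniform on $[0,1]$ and $E$ an independent exponential variable with rate $3$. Then $f(u,y)=3y^2u^{-3/2}$ for $0\le y\le u^{1/2}$. This density increases in $y$, so $F\in\mathcal S$. It is also square integrable, and $c(u)=3u^{-1/2}$. All parts of Theorems 3.1 and 3.2 apply, and
$$\gamma^*_w(\widetilde\varphi)=\tfrac13\max_u u^{1/2}w(u).$$

### 4.3. Example 3

Consider gamma inefficiencies (Greene (1980)) whose parameters may depend on the inputs. Theorem 2.2 separates bounded from unbounded shape parameters.

Fix $a\ge0$, and let $\mathcal K$ be any class of laws with densities $\kappa$ on $]0,\infty[$ such that $v^{-a}\kappa(v)$ is nonincreasing. This includes the gamma laws with shape at most $a+1$ and any scale. Given $s>0$, choose a bounded continuous $\chi\le1$ that is positive exactly on $]0,s/2[$, zero on $[s/2,\infty[$, and equal to $-2\cdot3^a$ on $[-s/2,-s/4]$.

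For $t\ge s$, the values of $\kappa$ on $[t,t+s/2]$ are at most $3^a$ times its values on $[t-s/2,t-s/4]$. Hence $\int\chi(v-t)\kappa(v)\,dv\le0$. On the other hand, $\int\chi\,d\nu>0$ for every $\nu\in\mathcal K$. So $\mathcal K$ meets neither $\mathcal C_s$ nor $\mathcal C_\infty$. A consistent and qualitatively robust estimator exists, even though the density may vanish at the frontier.

If $\mathcal K$ is the class of all gamma laws, its closure contains every point mass in $]0,\infty[$. Then $\mathcal C_t$ contains every law on $[0,\infty[$, and no consistent estimator is qualitatively robust on the model. The same argument applies to the truncated normal laws with free mean and variance (Stevenson (1980)). A positive density at the frontier is therefore neither necessary nor sufficient for qualitatively robust estimation.

## 5. Concluding remarks

Under M1–M3, whether the full frontier can be estimated consistently and with qualitative robustness is decided by condition (b) of Theorem 2.2. When it can, quantile frontiers suffice, but their orders must be chosen from the data. Under subadditivity and the stated regularity conditions, one estimator combines qualitative robustness, the clean-data limit law of the FDH, and the smallest integrated gross-error sensitivity.

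The results have three limitations. The bias bounds are asymptotic in $n$, and we have not studied the finite-sample effect of the threshold in (3.2). They concern added outliers, whereas for general Prohorov perturbations we prove qualitative robustness without a rate. Finally, (3.2) is a finite combinatorial problem for which we do not give an efficient algorithm.
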